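# NORMALITY AND TRANSVERSALITY FOR ALMOST EVERY SMOOTH DISCOUNTED CONTROL PROBLEM WITH INVERTIBLE DISCRETE-TIME DYNAMICS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study first order necessary conditions for discrete-time optimal control on infinite horizon, without concavity and without a dominating discount. In this generality all nonzero adjoint sequences may be abnormal and unbounded. We prove that such behavior is exceptional. Consider a smooth problem with bounded derivatives, uniformly invertible dynamics, a compact convex control set with nonempty interior, and a bounded utility discounted by an *arbitrary* factor $\beta<1$. Add to the dynamics an arbitrarily small random polynomial of degree two in the control, independently at each stage. Then, almost surely, all optimal processes satisfy the local maximum principle in normal form with a common adjoint sequence, and $\limsup\|\psi_k\|^{1/k}\le\beta$. A second theorem needs neither perturbation nor discounting. In a $C^1$ problem with invertible dynamics and convex control sets, for almost every initial state, each optimal process with finite payoff is normal unless its abnormal adjoint sequences contain a half-plane. An example built on a Nikodym set shows that this exception cannot be removed.

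2020 *Mathematics Subject Classification.* 49K21, 93C55, 26B05.

*Key words and phrases.* Discrete-time control systems, infinite horizon, maximum principle, normality, transversality conditions, genericity.

## 1. Introduction

In economic applications of optimal control the adjoint variables are shadow prices. This interpretation requires that the objective function really enters the maximum principle, and one also expects discounted prices to vanish in the remote future. On infinite horizon neither property is automatic, as has been known since the examples of H. Halkin [10]. Much of the later theory looks for assumptions that restore them; see [2, 3] for continuous time and the book [5] by J. Blot and N. Hayek for discrete time. We ask whether such assumptions are needed for typical problems, or only serve to exclude rare ones.

We consider the problem
$$\sum_{k=0}^\infty g(k,x_k,u_k)\to\max,$$
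subject to
$$x_{k+1}=f(k,x_k,u_k),\quad u_k\in U_k,\quad k=0,1,\dots,$$
where $x_0$ is given. The local maximum principle involves a number $\lambda\ge0$, which multiplies $g$, and an adjoint sequence $\{\psi_k\}$. The two properties in question are *normality* and the *natural transversality condition*:
$$\text{(i)}\ \ \lambda=1;\qquad\qquad \text{(ii)}\ \ \lim_{k\to\infty}\psi_k=0.\tag{1.1}$$

For invertible dynamics, a maximum principle without (1.1) was proved by J. Blot and H. Chebbi [4]. Transversality conditions were obtained by P. Michel [13] for concave problems, and by T. Kamihigashi [11] under bounds on the payoff along suitable perturbations of the optimal path. For bounded processes without control constraints, (1.1) is proved under further assumptions in [5, Theorem 3.2].

Our starting point is the paper [1] by S. M. Aseev, M. I. Krastanov and V. M. Veliov (see also [9]). It establishes the normal form with the explicit adjoint sequence
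$$\psi_k=\sum_{s=k}^\infty g'_x(s,x_s^*,u_s^*)\,f'_x(s-1,x^*_{s-1},u^*_{s-1})\cdots f'_x(k,x_k^*,u_k^*).\tag{1.2}$$
Assumption A of [1] requires a summable majorant for the terms of this series, valid for all nearby initial states. For a discount factor $\beta$ it holds if $\beta\sup\|f'_x\|<1$ and the utility has bounded derivatives. For unstable systems it may fail along every process (Example 4.2).

In continuous time, D. V. Khlopin [12] dispensed with asymptotic assumptions by allowing $\lambda=0$ and using a set-valued boundary condition. P. Cannarsa and H. Frankowska [6] proved normality for a dense set of initial states when the value function is semicontinuous.

Our main result, Theorem 3.1, concerns smooth problems with bounded derivatives, uniformly invertible dynamics, a compact convex control set with nonempty interior, and a bounded utility discounted by any $\beta<1$. We replace $f(k,x,u)$ by
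$$f(k,x,u)+w_k+D_ku+\tfrac12\|u\|^2q_k,$$
with independent, arbitrarily small random coefficients, which are known to the decision maker. Almost surely, every optimal process then satisfies both parts of (1.1), and in fact
$$\limsup_{k\to\infty}\|\psi_k\|^{1/k}\le\beta .$$
No concavity, controllability or interiority of the optimal controls is assumed, and $\beta$ is not related to the growth of the system. Without the perturbation both conclusions can fail (Example 4.1).

Theorem 2.4 treats a fixed $C^1$ problem with invertible dynamics and convex control sets, with no discounting or growth conditions. For almost every initial state, an optimal process with finite payoff is normal unless its abnormal adjoint sequences contain a half-plane. The exception never arises for one state variable, but it cannot be dropped in general (Example 4.3).

These theorems do not contain that of [1], which applies to an individual process and admits noninvertible dynamics and infinite payoffs. Also, the perturbation in Theorem 3.1 depends on time, and we make no claim about stationary perturbations.

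The proofs use variations that start from a nearby state and *join* the optimal trajectory in finite time, so the unstable future plays no role. Such variations bound the value function from below on a cone, and one-sided bounds of this kind force differentiability properties almost everywhere. This last principle goes back to Denjoy, Young, Saks and Haslam-Jones [16, Chapter IX]. L. Rifford [15] used related arguments, under corank-one conditions, for the minimizing Sard conjecture in sub-Riemannian geometry. Generic multiplier rules in finite dimensions are due to J. E. Spingarn and R. T. Rockafellar [17]. Lemma 3.3 is a quantitative discrete-time relative of the results on generic singular trajectories by Y. Chitour, F. Jean and E. Trélat [8].

Section 2 formulates the problem and proves the theorem on almost every initial state. Section 3 is devoted to discounted problems, and Section 4 to examples.

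## 2. The discrete-time control problem

Let $\mathbb N=\{0,1,\dots\}$, let $G\subset\mathbb R^n$ be open, and let $U_k\subset\mathbb R^m$, $k\in\mathbb N$, be nonempty. Adjoint vectors are rows, and $\mathbf B(x;\alpha)$ denotes a closed Euclidean ball. An *admissible process* $(\mathbf u,\mathbf x)$ is a pair of sequences with
$$x_{k+1}=f(k,x_k,u_k),\quad x_k\in G,\quad u_k\in U_k,\quad k\in\mathbb N.\tag{2.1}$$
We consider the problem
$$J(\mathbf u,\mathbf x):=\liminf_{\omega\to\infty}J^\omega(\mathbf u,\mathbf x)\to\max,\qquad J^\omega(\mathbf u,\mathbf x):=\sum_{k=0}^\omega g(k,x_k,u_k).\tag{2.2}$$
Let $V(x)$ be the supremum of $J$ over the admissible processes starting from $x\in\mathbb R^n$, with $\sup\emptyset=-\infty$.

**Definition 2.1.** An admissible process $(\mathbf u^*,\mathbf x^*)$ starting from $x_0$ is *optimal* if $J(\mathbf u^*,\mathbf x^*)$ is finite and equals $V(x_0)$.

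Weak overtaking optimality, used in [1], means that $\limsup_\omega\big(J^\omega(\mathbf u^*,\mathbf x^*)-J^\omega(\mathbf u,\mathbf x)\big)\ge0$ for all admissible processes from $x_0$. It implies optimality in the above sense whenever the series of $(\mathbf u^*,\mathbf x^*)$ converges.

**Assumption H1.** For every $k$ the set $U_k$ is convex, the functions $f(k,\cdot,\cdot)$ and $g(k,\cdot,\cdot)$ are $C^1$ on a neighborhood of $G\times U_k$, and $f'_x(k,x,u)$ is invertible on $G\times U_k$.

We write $f'_x[k]$ for $f'_x(k,x_k^*,u_k^*)$, and similarly for the other derivatives.

**Definition 2.2.** A sequence $\{\psi_k\}$ satisfying the adjoint equation and the local maximum condition
$$\psi_k=\psi_{k+1}f'_x[k]+\lambda g'_x[k],\qquad k\in\mathbb N,\tag{2.3}$$
$$\big(\lambda g'_u[k]+\psi_{k+1}f'_u[k]\big)(u-u_k^*)\le0,\qquad u\in U_k,\ k\in\mathbb N,\tag{2.4}$$
is a *normal* adjoint sequence if $\lambda=1$, and an *abnormal* one if $\lambda=0$. The process is *normal* if it has a normal adjoint sequence.

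For convex $U_k$, condition (2.4) is equivalent to the condition on the contingent cone in [1]. Equation (2.3) for $k=0$ only defines $\psi_0$. Under H1, $\lambda$ and $\psi_0$ determine the whole sequence.

The abnormal sequences, zero included, form a convex cone $\mathcal A$ that does not involve $g$. A *half-plane* is a set $\{a\psi+b\tilde\psi:\ a\in\mathbb R,\ b\ge0\}$ with $\psi,\tilde\psi$ linearly independent. Consider the linearized system with controls in the linear hulls of $U_k-u_k^*$. The cone $\mathcal A$ contains no line if its reachable subspace at some time is $\mathbb R^n$, and no half-plane if this subspace has codimension at most one.

If $V(x)$ is finite, put
$$dV(x;\xi):=\liminf_{t\downarrow0,\ \xi'\to\xi}\frac{V(x+t\xi')-V(x)}{t}.$$
We need the following form of the Denjoy–Young–Saks theorem. We derive it from the fact [7] that a real function on $\mathbb R^n$ which is nondecreasing in each variable is Fréchet differentiable almost everywhere.

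**Lemma 2.3.** *For any function $V:\mathbb R^n\to[-\infty,\infty]$ there is a Lebesgue null set $\mathcal N$ with the following property. If $x\notin\mathcal N$, $V(x)$ is finite, and $dV(x;a)>-\infty$ for some $a$, then there exist a row vector $p$ and a set $E$ such that, as $y\to x$,*
$$\operatorname{dist}(y,E)=o(\|y-x\|),\qquad V(y)\ge V(x)+p(y-x)+o(\|y-x\|),\tag{2.5}$$
*and $V(y)=V(x)+p(y-x)+o(\|y-x\|)$ for $y\in E$. In particular, $dV(x;\xi)=p\xi$ for all $\xi$.*

*Proof.* If $dV(x;a)>-\infty$, there exist an integer $j\ge1$ and a cone $S$, generated by $n$ linearly independent rational vectors, such that
$$|V(x)|\le j,\qquad V(x+\xi)\ge V(x)-j\|\xi\|\quad\text{for }\xi\in S,\ \|\xi\|\le1/j .$$
So the points in question are covered by countably many sets $E$, each having diameter at most $1/j$ and consisting of points that satisfy these inequalities with the same $(S,j)$.

Fix one such set, and a linear function $l$ with $l(\xi)\ge j\|\xi\|$ on $S$. On $E$ the function $V+l$ is bounded and nondecreasing for the order defined by $S$. It has the finite nondecreasing extension
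$$\varphi(y):=\max\Big\{\inf_E(V+l),\ \sup_{z\in E\cap(y-S)}(V+l)(z)\Big\}.$$
Almost every $x\in E$ is a point of differentiability of $\varphi$ and a density point of the closure of $E$. At such a point the first relation in (2.5) holds, and so does the expansion on $E$ with $p=\varphi'(x)-l$.

Given $\kappa>0$ and $y\ne x$, put $\rho=\|y-x\|$ and
$$t(y):=\kappa^{-1}\Big(\rho^2+\sup_{\|y'-x\|\le2\rho}\operatorname{dist}(y',E)\Big)=o(\rho).$$
For small $\rho$,
$$E\cap\big(y+t(y)\mathbf B(a;\kappa)\big)\neq\emptyset\qquad\text{whenever }\|a\|\le1/\kappa.\tag{2.6}$$
Taking $\mathbf B(a;\kappa)\subset-S$, we find $z\in E$ with $y-z\in S$ and $\|y-z\|=o(\rho)$. The inequality $V(y)\ge V(z)-j\|y-z\|$ gives the second relation in (2.5). □

**Theorem 2.4.** *Let Assumption H1 hold. There is a Lebesgue null set $\mathcal N$ such that for every optimal process with $x_0\notin\mathcal N$:*

(i) *if $\mathcal A$ contains no half-plane, then the process is normal;*

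(ii) *if $\mathcal A$ contains no line, then $dV(x_0;\cdot)$ is linear, and the solution of (2.3) with $\lambda=1$ and $\psi_0=dV(x_0;\cdot)$ satisfies (2.4).*

*Proof.* Let $\mathcal N$ be given by Lemma 2.3 for the value function $V$.

*Step 1: variations.* Take finitely many pairs $(k_i,v_i)$, $i=1,\dots,N$, with $v_i\in U_{k_i}-u^*_{k_i}$, and let $\omega>\max k_i$. For small $t\in\mathbb R^N_+$ the controls $u_k^*+\sum_{k_i=k}t_iv_i$ belong to $U_k$. By the implicit function theorem we can solve (2.1) backward from $x_\omega^*$ with these controls. We obtain an admissible process that coincides with the optimal one from time $\omega$ on. Its initial state $X(t)$ and its payoff are $C^1$ functions of $t$. Hence
$$X(t)=x_0+\sum_it_i\xi_i+o(\|t\|),\qquad V(X(t))\ge V(x_0)+\sum_it_i\eta_i+o(\|t\|).\tag{2.7}$$
Here the vector $(\xi,\eta)$ corresponding to a pair $(k,v)$ is given by
$$\xi=\xi^{(0)},\qquad \eta=g'_u[k]v+\sum_{s=0}^kg'_x[s]\xi^{(s)},\qquad \xi^{(s)}:=-f'_x[s]^{-1}\cdots f'_x[k]^{-1}f'_u[k]v .$$
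Let $K\subset\mathbb R^{n+1}$ consist of the finite nonnegative combinations of all these vectors, and let $K_0$ be its projection to $\mathbb R^n$. A linear substitution for $t$ shows that a continuous map $X$ with (2.7) exists for *any* finite family $(\xi_i,\eta_i)\in K$.

Multiplying (2.3) at time $s$ by $\xi^{(s)}$ and summing over $s\le k$, we get
$$\lambda\eta-\psi_0\xi=\big(\lambda g'_u[k]+\psi_{k+1}f'_u[k]\big)v .$$
So (2.4) means that $\lambda\eta\le\psi_0\xi$ on $K$. In particular, $\mathcal A$ is identified with the dual cone of $K_0$.

*Step 2: $\mathcal A$ contains no line.* Then there exist $(\xi_i,\eta_i)\in K$, $i=1,\dots,n$, such that the $\xi_i$ are the columns of an invertible matrix $\Xi$. Take any $(\xi,\eta)\in K$ and $\delta>0$, and put $a=\xi+\delta\sum_i\xi_i$. Apply (2.7) to these $n+1$ vectors with the weights $(t,t\sigma)$, where $t>0$ and $\sigma\in[0,2\delta]^n$. The equation $X(t,t\sigma)=x_0+t\xi'$ takes the form
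$$\sigma=(\delta,\dots,\delta)^\top+\Xi^{-1}(\xi'-a)+o(1),$$
where the last term is continuous in $\sigma$ and tends to zero uniformly as $t\downarrow0$. By Brouwer's theorem this equation is solvable for all small $t$ and all $\xi'$ near $a$. Therefore
$$dV(x_0;a)\ge\eta-2\delta\sum_i|\eta_i| .$$
By Lemma 2.3, $dV(x_0;\cdot)$ is a linear function $p$. Letting $\delta\to0$ gives $\eta\le p\xi$, which proves (ii).

*Step 3: $\mathcal A$ contains a line but no half-plane.* Then $\mathcal A$ is that line. The convex set $K_0$ is dense in a hyperplane and hence equals it. We choose coordinates in which $K_0=\mathbb R^{n-1}\times\{0\}$.

If $(0,1)\notin K$, the function $\xi\mapsto\sup\{\eta:(\xi,\eta)\in K\}$ is finite and superlinear on $K_0$. By the Hahn–Banach theorem it has a linear majorant, and the process is normal. It remains to exclude the case $(0,1)\in K$.

In that case choose $(\pm e_i,\eta_i^\pm)\in K$ for $i<n$, where $e_i$ are the coordinate vectors. Apply (2.7) with the weight $\tau$ for $(0,1)$ and the weights $\tau\max\{\pm\zeta_i,0\}$ for $(\pm e_i,\eta_i^\pm)$. If $c>0$ and then $\tau_0>0$ are small enough, we obtain a continuous map $X=x_0+(P,h)$ of $(\zeta,\tau)\in[-c,c]^{n-1}\times[0,\tau_0]$, with $h$ scalar, such that
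$$\|P-\tau\zeta\|+|h|\le c\tau,\qquad h=o(\tau)\ \text{uniformly in }\zeta,\qquad V(X)\ge V(x_0)+\tau/2 .\tag{2.8}$$
By the last inequality, $(P,h)$ does not vanish on the compact face $\tau=\tau_0$.

We claim that for at least one of the cones $S_\pm=\{(a,b)\in\mathbb R^{n-1}\times\mathbb R:\|a\|<\pm b\}$, all its sufficiently small points are values of $(P,h)$. Otherwise there are arbitrarily small points $(a^\pm,b^\pm)\in S_\pm$, neither of which is a value. Let $\alpha:\mathbb R\to\mathbb R^{n-1}$ be the continuous function with $\alpha(0)=0$ and $\alpha(b^\pm)=a^\pm$ that is linear on $[b^-,0]$ and on $[0,b^+]$ and constant on the two remaining rays. Then $\|\alpha(b)\|\le|b|$. Put
$$\Theta_1=P-\alpha(h),\qquad\Theta_2=\|\Theta_1\|^2+(h-b^+)(h-b^-).$$
By (2.8), the $i$-th component of $\pm\Theta_1$ is nonnegative on the face $\zeta_i=\pm c$. On the face $\tau=0$ we have $\Theta_2=b^+b^-<0$. On the face $\tau=\tau_0$ we have $\Theta_2>0$ if the two points are small enough, because $\Theta_2$ is then uniformly close to $\|P\|^2+h^2$.

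The Poincaré–Miranda theorem states that a continuous map of a box has a zero if each component has weakly opposite signs on the corresponding pair of faces. At a zero of $(\Theta_1,\Theta_2)$ the value of $(P,h)$ is one of the points $(a^\pm,b^\pm)$. This contradiction proves the claim.

Suppose the claim holds for $S_+$, the other case being symmetric. Every small $y\in S_+$ equals $(P,h)(\zeta,\tau)$ for some $(\zeta,\tau)$, and $\|y\|\le2h(\zeta,\tau)$. Since $h=o(\tau)$, we have $\tau/\|y\|\to\infty$ as $y\to0$. Now (2.8) gives $dV(x_0;e_n)=+\infty$, which is impossible by Lemma 2.3. □

If Assumption A of [1] also holds, the sequence in (ii) is the one given by (1.2). Indeed, the payoff of the fixed control $\mathbf u^*$, as a function of the initial state, is then a differentiable minorant of $V$ touching it at $x_0$. Its derivative is (1.2) with $k=0$, and must coincide with the linear function $dV(x_0;\cdot)$.

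## 3. The discounted problem

**Assumption H2.** $G=\mathbb R^n$, and $U_k=U$ is compact and convex with nonempty interior. Near $\mathbb R^n\times U$ the functions $f(k,\cdot,\cdot)$ are $C^3$ and the functions $g(k,\cdot,\cdot)$ are $C^2$. There exist $M\ge1$ and $\beta\in(0,1)$ such that for all $k$, on $\mathbb R^n\times U$:

(a) $f(k,0,u)$, the derivatives of $f(k,\cdot,\cdot)$ of orders $1,2,3$, and $f'_x(k,x,u)^{-1}$ have norms at most $M$;

(b) $g(k,\cdot,\cdot)$ and its derivatives of orders $1,2$ have norms at most $M\beta^k$.

Fix any $r>0$. Let $\theta=\{\theta_k\}_{k\in\mathbb N}$, where $\theta_k=(w_k,D_k,q_k)\in\mathbb R^n\times\mathbb R^{n\times m}\times\mathbb R^n$ and all entries are independent and uniformly distributed on $[-r,r]$. Denote the product measure by $\mathbb P$. Problem $(P_\theta)$ is (2.1), (2.2) with $f$ replaced by
$$f^\theta(k,x,u):=f(k,x,u)+\pi_k(u),\qquad\pi_k(u):=w_k+D_ku+\tfrac12\|u\|^2q_k .$$
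For fixed $x_0$ the payoff is a uniformly convergent series of continuous functions of $(\theta,\mathbf u)$ on a compact product space. So optimal processes exist, and the optimal value $W(\theta)$ is continuous.

**Theorem 3.1.** *Let Assumption H2 hold, and let $x_0\in\mathbb R^n$ and $r>0$. Then for $\mathbb P$-almost every $\theta$ the derivatives*
$$\psi_k:=\frac{\partial W}{\partial w_{k-1}}(\theta),\qquad k=1,2,\dots,\tag{3.1}$$
*exist and form a normal adjoint sequence for every optimal process of $(P_\theta)$ starting from $x_0$. Moreover,*
$$\limsup_{k\to\infty}\|\psi_k\|^{1/k}\le\beta.\tag{3.2}$$
*In particular, $\sum_k\|\psi_k\|<\infty$ and both conditions (1.1) hold.*

The proof uses three lemmas. The first is a quantitative complement to Lemma 2.3.

**Lemma 3.2.** *Let $Q=(-r,r)^\nu$, $\kappa\in(0,1)$ and $L>0$, and let $\varphi:Q\to\mathbb R$ be continuous and bounded. Assume that for every $w\in Q$ there is $a\in\mathbf B(0;1/\kappa)$ such that*
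$$\varphi(w+t\xi)\ge\varphi(w)-Lt\qquad\text{whenever }\xi\in\mathbf B(a;\kappa),\ t\in[0,\kappa],\ w+t\xi\in Q.$$
*Then $\varphi$ is Fréchet differentiable almost everywhere, and*
$$\int_Q\|\varphi'(w)\|\,dw\le C\kappa^{-2\nu-2}(L+\operatorname{osc}\varphi),$$
*where $\operatorname{osc}\varphi=\sup\varphi-\inf\varphi$ and $C$ depends only on $\nu$ and $r$.*

*Proof.* Lemma 2.3 provides $p$ and $E$ at almost every $x\in Q$. For $y$ near $x$, apply (2.6) with the vector $a$ belonging to $y$. We get $z\in E$ with $\|z-y\|=o(\|y-x\|)$ and
$$\varphi(y)\le\varphi(z)+Lt(y)=\varphi(x)+p(y-x)+o(\|y-x\|).$$
Together with (2.5), this proves differentiability at $x$.

Let $\delta=\kappa/(2\nu)$ and $H=\delta\mathbb Z^\nu\cap\mathbf B(0;2/\kappa)$. The set $H$ has at most $C\kappa^{-2\nu}$ elements. For $h\in H$ let $E_h$ be the set of $w\in Q$ such that $\varphi(w+th)\ge\varphi(w)-Lt$ for all $t\in[0,\kappa]$ with $w+th\in Q$. It is closed in $Q$. Each ball $\mathbf B(a;\kappa)$ from the hypothesis contains points $h,h+\delta e_1,\dots,h+\delta e_\nu$ of $H$. Hence, almost everywhere,
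$$\|\varphi'(w)\|\le\frac\nu\delta\sum_{h\in H}\mathbf 1_{E_h}(w)\,|\varphi'(w)h| .$$

For any $w\in\mathbb R^\nu$ the function $t\mapsto\varphi(w+th)+Lt$ is nondecreasing on $\{t\in[0,\kappa]:w+th\in E_h\}$. The integral of its derivative over this set is at most its oscillation. So, with $\varphi'$ taken as zero where it does not exist,
$$\int_0^\kappa\mathbf 1_{E_h}(w+th)\,|\varphi'(w+th)h|\,dt\le\operatorname{osc}\varphi+2L\kappa .$$
The left side vanishes unless $w\in Q+\mathbf B(0;2)$. Integration in $w$ gives $\kappa\int_{E_h}|\varphi'h|\le C(L+\operatorname{osc}\varphi)$. It remains to sum over $h\in H$. □

Next we fix an integer $\ell>8n$, put $d=2\ell$, and consider the stages $j=s,\dots,s+d-1$. In the next two lemmas $C$ denotes constants depending only on $n,m,M,U,r,\ell$, and in particular not on $s$ or $\theta$.

By Hadamard's theorem, a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Hence, for $y\in\mathbb R^n$ and $u=(u_s,\dots,u_{s+d-1})\in U^d$, the equations
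$$x_{s+d}=y,\qquad f^\theta(j,x_j,u_j)=x_{j+1}$$
determine $x_{s+d-1},\dots,x_s$. Put
$$F(y,u):=x_s,\qquad\Gamma(y,u):=\beta^{-s}\sum_{j=s}^{s+d-1}g(j,x_j,u_j).$$
By H2, the derivatives of $F$ of orders $1,2,3$ and those of $\Gamma$ of orders $1,2$, in all variables, are bounded by $C$. Below, primes on $F$ denote derivatives in $u$, and a subscript $I$ restricts them to the variables $u_I=(u_j)_{j\in I}$.

We call $(y,u)$ *$\varepsilon$-regular* if the following hold for every unit row vector $p$ with $\|pF'(y,u)\|\le\varepsilon$:

(R1) $\mathbf B(u_j;\varepsilon)\subset U$ for at least $\ell$ indices $j$;

(R2) $\|\tilde pF'_I(y,u)\|\ge\varepsilon$ for every set $I$ of $\ell$ indices and every unit vector $\tilde p\perp p$;

(R3) for every such $I$, each subspace of codimension at most $n-1$ in the space of $u_I$ contains a unit vector $v$ with $|pF''_I(y,u)(v,v)|\ge\varepsilon$.

If there is no such $p$, nothing is required.

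**Lemma 3.3.** *For $s\in\mathbb N$, $R\ge1$ and $\varepsilon\in(0,1)$ there is an event, depending only on $\theta_s,\dots,\theta_{s+d-1}$ and of probability at least $1-CR^n\varepsilon^{\ell/2-4n}$, on which all points of $\mathbf B(0;R)\times U^d$ are $\varepsilon$-regular.*

*Proof.* First fix $y$, $u$, a set $I$ of $\ell$ indices, and orthonormal vectors $p,\tilde p$. If $n=1$, then $\tilde p$ and (R2) are to be omitted. The linear change of variables
$$\theta_j\mapsto(a_j,b_j,q_j):=\big(\pi_j(u_j),\pi_j'(u_j),q_j\big)$$
has determinant one, and the new variables lie in a fixed bounded box. So it suffices to estimate Lebesgue measures in this box.

The states $x_j$ and the matrices $\Phi_j:=f'_x(s,x_s,u_s)^{-1}\cdots f'_x(j,x_j,u_j)^{-1}$ depend only on $a=(a_j)$. The singular values of $\Phi_j$ lie in $[M^{-d},M^d]$. By the chain rule,
$$F'_{u_j}=-\Phi_j\big(f'_u(j,x_j,u_j)+b_j\big),\qquad pF''(v,v)=H_0(v,v)-\sum_j(p\Phi_jq_j)\|v_j\|^2,$$
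where the quadratic form $H_0$ depends only on $(a,b)$. Integrating in $b$ for fixed $a$, we obtain
$$\mathbb P\big(\|pF'\|\le C\varepsilon\big)\le C\varepsilon^{md},\qquad\mathbb P\big(\|pF'\|\le C\varepsilon,\ \|\tilde pF'_I\|\le C\varepsilon\big)\le C\varepsilon^{md+m\ell}.\tag{3.3}$$

Let $H_I$ be the $\ell\times\ell$ Hessian of $pF$ with respect to the first components of the $u_j$, $j\in I$. For fixed $(a,b)$ it is a constant matrix minus $\operatorname{diag}(t_j)$, where $t_j=p\Phi_jq_j$. The image of Lebesgue measure on the box under $q\mapsto(t_j)_{j\in I}$ has density at most $C$ and is supported in $[-C,C]^\ell$. The determinant of $H_I$ is affine in each $t_j$, and the coefficient of $t_j$ is, up to sign, a smaller determinant of the same type. Applying the inequality $\int_{-C}^C|\alpha t+\alpha'|^{-1/2}dt\le C'|\alpha|^{-1/2}$ successively in all $\ell$ variables, we get $\int|\det H_I|^{-1/2}dq\le C$. Since $F'$ depends only on $(a,b)$, Markov's inequality yields
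$$\mathbb P\big(\|pF'\|\le C\varepsilon,\ |\det H_I|\le C\varepsilon^{\ell-2n}\big)\le C\varepsilon^{md+\ell/2-n}.\tag{3.4}$$

Now take maximal $\varepsilon$-separated subsets of $\mathbf B(0;R)$, of each of the $d$ copies of $U$, and of the set of orthonormal pairs. Their product is a net with at most $CR^n\varepsilon^{-3n-md}$ points. The $3\varepsilon$-neighborhood of the boundary of the convex body $U$ has volume at most $C\varepsilon$. Hence at most $CR^n\varepsilon^{\ell-3n-md}$ points of the net have $\ell$ or more controls within $2\varepsilon$ of $\partial U$. We call these *boundary points*.

Suppose that regularity fails for some $(y,u,p)$. Since $F'$ and $F''$ are $C$-Lipschitz, a neighboring point of the net satisfies $\|pF'\|\le C\varepsilon$ and one of the following.

- If (R1) fails, it is a boundary point.
- If (R2) fails, then $\|\tilde pF'_I\|\le C\varepsilon$ for some $I$.
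- If (R3) fails, then for some $I$ the form $H_I$ has norm at most $C\varepsilon$ on a subspace of $\mathbb R^\ell$ of codimension at most $n-1$. In an orthonormal basis adapted to this subspace, each term of the determinant has at least $\ell-2n$ factors bounded by $C\varepsilon$. Thus $|\det H_I|\le C\varepsilon^{\ell-2n}$.

By (3.3) and (3.4), the union of these finitely many events has probability at most
$$CR^n\varepsilon^{-3n}\big(\varepsilon^\ell+\varepsilon^{m\ell}+\varepsilon^{\ell/2-n}\big).$$
Its complement is the required event. □

The third lemma shows that a regular piece of a trajectory can be joined, at a linear cost, from a cone of states. It is essential that the exponent $10$ does not depend on $\ell$.

**Lemma 3.4.** *There is $\varepsilon_0>0$, depending only on $n,m,M,U,r,\ell$, with the following property. Let $(y,u^*)$ be $\varepsilon$-regular, where $\varepsilon\le\varepsilon_0$, and put $\kappa=\varepsilon^{10}$. Then there is $a\in\mathbf B(0;1/\kappa)$ such that for all $\xi\in\mathbf B(a;\kappa)$ and $t\in(0,\kappa]$ some $u\in U^d$ satisfies*
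$$F(y,u)=F(y,u^*)+t\xi,\qquad\Gamma(y,u)\ge\Gamma(y,u^*)-t/\kappa .$$

*Proof.* We omit the argument $y$ and assume throughout that $\varepsilon$ is sufficiently small.

*Case 1: $\|pF'(u^*)\|\ge\varepsilon^6$ for all unit $p$.* Then $F'(u^*)$ has a right inverse $T$ with $\|T\|\le\varepsilon^{-6}$. Fix a ball $\mathbf B(c;\rho)\subset U^d$, depending only on $U$ and $d$, and put $a=F'(u^*)(c-u^*)$. For $\|z\|\le\rho$ the control $u=u^*+t(c+z-u^*)$ lies in $U^d$, and
$$F(u)=F(u^*)+t\big(a+F'(u^*)z+e(z)\big),\qquad\|e(z)\|\le Ct .$$
The values of the continuous map $z\mapsto T(\xi-a-e(z))$ have norm at most $C\varepsilon^4\le\rho$. So this map has a fixed point in $\mathbf B(0;\rho)$. For this point $F(u)=F(u^*)+t\xi$ and $\Gamma(u)\ge\Gamma(u^*)-Ct$.

*Case 2: $\|pF'(u^*)\|<\varepsilon^6$ for some unit $p$.* Let $I$ consist of $\ell$ indices as in (R1), and keep the other controls fixed. After translations we have $u^*=0$, $F(0)=0$ and $\Gamma(0)=0$, and all $u\in\mathbb R^{m\ell}$ with $\|u\|\le\varepsilon$ are admissible. In suitable orthonormal coordinates $F=(P,h)$, where $h=pF$ and $P$ takes values in $\mathbb R^{n-1}$.

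By (R2), $P'(0)$ has a right inverse $T$ with $\|T\|\le1/\varepsilon$. By (R3), after changing the sign of $p$ if necessary, there is a unit vector $v\in\ker P'(0)$ with $h''(0)(v,v)\ge\varepsilon$. We take $a=e_n$ and write $t\xi=(z,b)$, so that
$$\|z\|\le\kappa t\le\varepsilon^{20},\qquad t/2\le b\le2t\le2\varepsilon^{10}.$$

For $|\tau|\le\varepsilon^4$ we solve $P(u)=z$ in the form $u=\tau v+T\zeta$ with $\|\zeta\|\le\varepsilon^6$. Such $u$ satisfy $\|u\|\le2\varepsilon^4$, and the equation reads
$$\zeta=z-\big(P(u)-P'(0)u\big).$$
The right side has norm at most $C\varepsilon^8$ and is $C\varepsilon^3$-Lipschitz in $\zeta$. So there is a unique solution $\zeta(\tau)$. It is of class $C^3$ by the implicit function theorem, and $\|\zeta(0)\|\le2\|z\|$. Put $u(\tau)=\tau v+T\zeta(\tau)$; for $n=1$ this is simply $\tau v$.

Differentiate $P(u(\tau))=z$ twice, and use that $P'(u)T$ differs from the identity by at most $C\varepsilon^3$ and that $\|P'(u)v\|\le C\varepsilon^4$. We get
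$$\|\dot u-v\|\le C\varepsilon^3,\qquad\|\ddot u\|\le C/\varepsilon,\qquad\|u(0)\|\le2\|z\|/\varepsilon .$$
Also $\|h'(u)\|\le\varepsilon^6+C\|u\|$. Therefore $\bar h(\tau):=h(u(\tau))$ and $\bar\Gamma(\tau):=\Gamma(u(\tau))$ satisfy
$$\bar h''\ge\varepsilon-C\varepsilon^3\ge\varepsilon/2,\qquad|\bar h'(0)|\le C\varepsilon^6,\qquad|\bar h(0)|\le\|z\|,$$
$$\bar\Gamma''\ge-C/\varepsilon,\qquad|\bar\Gamma(0)|\le C\|z\|/\varepsilon .$$
Consequently $\bar h(0)<b$, while $\bar h(\pm\varepsilon^4)\ge\varepsilon^9/4-C\varepsilon^{10}>b$. There exist $\tau_-<0<\tau_+$ with $\bar h(\tau_\pm)=b$, that is, with $F(u(\tau_\pm))=t\xi$.

The function $\bar\Gamma+\varepsilon^{-3}\bar h$ is convex. So at one of the points $\tau_\pm$ its value is at least its value at $0$. At that point
$$\bar\Gamma\ge\bar\Gamma(0)+\varepsilon^{-3}\big(\bar h(0)-b\big)\ge-C\varepsilon^{-3}t\ge-t/\kappa.\qquad\square$$

*Proof of Theorem 3.1.* By H2 there is $\Lambda>1$ such that $\|x_k\|\le\Lambda^{k+1}$ for all trajectories from $x_0$ and all $\theta$. Fix $\gamma\in(0,1)$ and choose $\ell>8n$ with $\Lambda^n\gamma^{\ell/2-4n}<1$. Let $\Omega_s$ be the event of Lemma 3.3 for $R=\Lambda^{s+d+1}$ and $\varepsilon=\gamma^s$. Then $\sum_s(1-\mathbb P(\Omega_s))<\infty$, so almost every $\theta$ belongs to $\Omega_s$ for all large $s$. We consider only $s\ge1$ with $\gamma^s\le\varepsilon_0$, and put $\kappa_s=\gamma^{10s}$.

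Let $\theta\in\Omega_s$, and let $(\mathbf u^*,\mathbf x^*)$ be optimal for $(P_\theta)$. Denote by $V_s(x)$ the maximal payoff of the stages $k\ge s$ from the state $x_s=x$. This function depends only on $\theta_s,\theta_{s+1},\dots$. Apply Lemma 3.4 with $y=x^*_{s+d}$, and continue from $y$ along the optimal process. We obtain $a\in\mathbf B(0;1/\kappa_s)$ such that
$$V_s(x_s^*+t\xi)\ge V_s(x_s^*)-\beta^st/\kappa_s,\qquad\xi\in\mathbf B(a;\kappa_s),\ t\in[0,\kappa_s].\tag{3.5}$$

*Existence of the derivatives.* Add $t\xi$ to $w_{s-1}$ and $t\zeta$ to $(w_0,\dots,w_{s-2})$, and keep the controls $u_0^*,\dots,u^*_{s-1}$. The state at time $s$ becomes $x_s^*+t\xi+O(t\|\zeta\|)$, and the payoff of the first $s$ stages changes by $O(t\|\zeta\|)$. The constants here depend on $s$ but not on $\theta$.

The event $\Omega_s$ does not involve $w_0,\dots,w_{s-1}$. Hence, on $\Omega_s$, inequality (3.5) shows that $W$ as a function of these variables satisfies the hypothesis of Lemma 3.2, with center $(0,a)$ and with some $\kappa$ and $L$ depending on $s$. By Fubini's theorem, $W$ is Fréchet differentiable in $(w_0,\dots,w_{s-1})$ at almost every $\theta\in\Omega_s$. (The set of points of differentiability is Borel because $W$ is continuous.) Thus, almost surely, $W$ is jointly differentiable in every finite group of the variables $w_k$.

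*The transversality condition.* For $\zeta=0$ the same argument shows that on $\Omega_s$ the function $w_{s-1}\mapsto W$ satisfies the hypothesis of Lemma 3.2 with $\nu=n$, $\kappa=\kappa_s$ and $L=\beta^s/\kappa_s$. Its oscillation is at most $2M\beta^s/(1-\beta)$, since for a fixed control sequence $w_{s-1}$ affects only the payoffs of the stages $k\ge s$. Therefore
$$\int_{\Omega_s}\|\psi_s\|\,d\mathbb P\le C\beta^s\kappa_s^{-2n-3},$$
with $C$ independent of $s$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\|\psi_s\|\le\beta^s\kappa_s^{-2n-4}$ for all large $s$. So the upper limit in (3.2) is almost surely at most $\beta\gamma^{-10(2n+4)}$. The sequence (3.1) does not depend on $\gamma$. Letting $\gamma\uparrow1$ along a sequence proves (3.2).

*The maximum principle.* Let $\theta$ have all entries in $(-r,r)$ and the differentiability property just proved. Let $(\mathbf u^*,\mathbf x^*)$ be any optimal process, and let $k\ge1$. For $(x,u)\in\mathbb R^n\times U$ near $(x_k^*,u_k^*)$, define $\theta(x,u)$ by replacing $w_{k-1}$ and $w_k$ with
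$$w_{k-1}+x-x_k^*\qquad\text{and}\qquad w_k+x^*_{k+1}-f^\theta(k,x,u).$$
Replacing the single pair $(x_k^*,u_k^*)$ by $(x,u)$ in the optimal process gives an admissible process of $(P_{\theta(x,u)})$. Hence $W(\theta(x,u))-g(k,x,u)$ has a local minimum on $\mathbb R^n\times U$ at $(x_k^*,u_k^*)$. Differentiation in $x$ gives (2.3), and differentiation in $u$ gives (2.4), both with $\lambda=1$ and with $f^\theta$ in place of $f$. For $k=0$ we vary only $u$ and $w_0$, which gives (2.4). □

The terms $D_k$ and $q_k$ were used only in Lemma 3.3. If, for some $d$, the matrices $F'$ have uniformly bounded right inverses without these terms, then only Case 1 of Lemma 3.4 occurs, and the theorem holds with the perturbations $w_k$ alone. This is so when $f'_u$ has a uniformly bounded right inverse, and for controllable time-invariant linear systems with an invertible state matrix.

The next corollary returns to formula (1.2). Almost surely, the assumption of [1] on a ball of trajectories can be replaced by a growth bound along the optimal trajectory alone. Put $Z_1=I$ and $Z_{k+1}=f'_x[k]Z_k$.

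**Corollary 3.5.** *Under the conditions of Theorem 3.1, for almost every $\theta$ and every optimal process of $(P_\theta)$ starting from $x_0$:*

(i) *if $\beta\limsup_k\|Z_k\|^{1/k}<1$, then the series (1.2) converge absolutely and equal the adjoint vectors (3.1);*

(ii) *if $\beta\limsup_k\|x_k^*\|^{1/k}<1$, in particular if the trajectory is bounded, then $\psi_kx_k^*\to0$.*

*Proof.* By (2.3), $\psi_kZ_k=\sum_{s=k}^{\omega-1}g'_x[s]Z_s+\psi_\omega Z_\omega$. Under the condition in (i) the sum converges absolutely by H2(b), and the last term tends to zero by (3.2). Multiplication by $Z_k^{-1}$ gives (1.2). Claim (ii) follows directly from (3.2). □

The perturbation also removes the exception in Theorem 2.4, for all objective functions at once.

**Corollary 3.6.** *Let $G$, $U$ and $f$ be as in Assumption H2. For almost every $\theta$ the following holds. For every sequence of $C^1$ functions $g(k,\cdot,\cdot)$, discounted or not, and for almost every $x_0$, all optimal processes of $(P_\theta)$ starting from $x_0$ are normal.*

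*Proof.* Lemma 3.3 does not involve $g$. Apply it with $s=0$ and $\varepsilon\to0$ for each integer $R$. Almost surely, every $(y,u)$ is $\varepsilon$-regular for some $\varepsilon>0$.

Suppose that $\psi,-\psi,\tilde\psi\in\mathcal A$ for some process, with $\psi$ and $\tilde\psi$ linearly independent. Take $y=x_d^*$ and $u=(u_0^*,\dots,u_{d-1}^*)$. Since $U$ has interior points, (2.3) and (2.4) give $\psi_0F'(y,u)=0$. By (R1) there is a set $I$ of $\ell$ stages with interior controls, and then $\tilde\psi_0F'_I(y,u)=0$. A unit vector orthogonal to $\psi_0$ in the span of $\psi_0$ and $\tilde\psi_0$ violates (R2). So $\mathcal A$ never contains a half-plane, and Theorem 2.4 applies. □

## 4. Examples

The first example shows that the words "almost every" cannot be omitted. The second lies outside the scope of [1]. The third shows that the half-plane condition in Theorem 2.4 is sharp.

**Example 4.1.** Consider the problem
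$$-\sum_{k=0}^\infty2^{-k}\arctan x_k\to\max,\qquad x_{k+1}=a_kx_k+u_k,\quad x_0=0,\quad u_k\in[0,1].$$
Here $a_k\in\{4,1/4\}$ is constant on alternating blocks. The blocks are chosen so long that each of the inequalities $Z_k\ge2^k$ and $Z_k\le2^{-k}$ holds infinitely often, where $Z_k=a_1\cdots a_{k-1}$. Assumption H2 holds, and the zero process is the only optimal one. Conditions (2.3) and (2.4) give
$$\psi_kZ_k=\psi_1+\lambda\sum_{s=1}^{k-1}2^{-s}Z_s\le0,\qquad k\ge1.$$
The sum diverges, so $\lambda=0$ and $\psi_k=\psi_1/Z_k$. Every nonzero adjoint sequence is thus abnormal and unbounded.

Two modifications concern the hypotheses of Theorem 2.4. If $f(0,\cdot,\cdot)$ is replaced by zero, the optimal processes fail to be normal for every $x_0$. So invertibility cannot be dropped. If instead $a_k\equiv1$ and $g=-x$, the zero control is weakly overtaking optimal for every $x_0$, while $\psi_{k+1}=\psi_k+\lambda\le0$ forces $\lambda=0$. So finiteness of the payoff cannot be dropped either.

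**Example 4.2.** For $\delta>0$ consider the problem
$$\sum_{k=0}^\infty2^{-k}(\cos x_k-u_k)\to\max,\qquad x_{k+1}=4x_k+u_k,\quad u_k\in[0,\delta].$$
For a fixed control, the derivative of the $k$-th term with respect to the initial state $\xi$ is $-2^k\sin(4^k\xi+c_k)$ for some constant $c_k$. These functions have no summable majorant on any interval, so Assumption A of [1] fails along every process. The payoff of the zero control is a nowhere differentiable Weierstrass function of $\xi$.

However, $f'_u=1$, so $\mathcal A$ contains no line. By Theorem 2.4, for almost every $x_0$ all optimal processes are normal, with $\psi_0=dV(x_0;\cdot)$, however small $\delta$ is. By the remark after the proof of Theorem 3.1, for any given $x_0$ the addition of almost any small sequence $w_k$ to the dynamics gives normality together with $\limsup|\psi_k|^{1/k}\le1/2$.

**Example 4.3.** We construct a $C^\infty$ problem with $n=3$, bounded discounted payoffs and invertible dynamics. From a set of initial states of positive measure, it has optimal processes that are not normal and for which $\mathcal A$ is exactly a half-plane.

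O. Nikodym [14] constructed a plane set of positive measure, each point of which is the origin of an open ray disjoint from the set. Take a compact subset of positive measure. The pairs (point, direction) whose open ray misses this subset form a Borel set. Put $e(\phi)=(\cos\phi,\sin\phi)^\top$. By measurable selection and Lusin's theorem, there exist a compact set $E\subset\mathbb R^2$ of positive measure and a continuous function $\bar\phi:E\to[0,2\pi]$ such that
$$z+\sigma e(\bar\phi(z))\notin E\qquad\text{for all }z\in E,\ \sigma>0 .$$
Hence the graph $Y$ of $\bar\phi$ is disjoint from each of the compact sets
$$Y_k=\{(z-\sigma e(\phi),\phi):\ z\in E,\ 4^{-k}\le\sigma\le1,\ |\phi|\le11\}.$$
Choose $C^\infty$ functions $\chi_k:\mathbb R^3\to[0,1]$ that vanish near $Y$ and equal $1$ on $Y_k$.

The state is $x=(z,\phi)\in\mathbb R^2\times\mathbb R$. Put $U_0=[-10,10]$, $f(0,x,u)=(z,\phi+u)$ and $g(0,x,u)=0$. For $k\ge1$ put
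$$U_k=[0,1],\qquad f(k,x,u)=\big(z-16^{-k}u\,e(\phi),\ \phi\big),\qquad g(k,x,u)=8^{-k}u-2^{1-k}\chi_k(x).$$
Assumption H1 holds. Let $x_0=(z,\phi)\in E\times[0,1]$. We first show that $J\le0$ for every process from $x_0$.

Write $\sigma_k=16^{-k}u_k$ for $k\ge1$, and $\Pi=\sum_{j\ge1}2^{1-j}\chi_j(x_j)$. If $\sigma_k>0$, let $j$ be the least integer with $4^{-j}\le\sigma_k$. Then $j\ge2k>k$, so $x_j\in Y_j$ and $\Pi\ge2^{1-j}>\sqrt{\sigma_k}$. Consequently, for all $k\ge1$,
$$8^{-k}u_k=2^k\sigma_k\le2^{-k}\sqrt{\sigma_k}\le2^{-k}\Pi .$$
Summing over $k$ gives $J\le0$.

The control $u_0^*=\bar\phi(z)-\phi$, $u_k^*=0$ for $k\ge1$, has $J=0$ and is therefore optimal. Along it $f'_x[k]$ is the identity and $g'_x[k]=0$, so $\psi_k$ is a constant vector $(p,\vartheta)$. Since $u_0^*$ is interior, (2.4) reads
$$\vartheta=0,\qquad2^k\lambda\le p\,e(\bar\phi(z))\quad\text{for all }k\ge1 .$$
Thus $\lambda=0$, and $\mathcal A$ is the half-plane $\{\vartheta=0,\ p\,e(\bar\phi(z))\ge0\}$. This happens for every initial state in $E\times[0,1]$, a set of positive measure.

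## References

[1] S. M. Aseev, M. I. Krastanov and V. M. Veliov, *Optimality conditions for discrete-time optimal control on infinite horizon*, Pure Appl. Funct. Anal. **2** (2017), 395–409.

[2] S. M. Aseev and A. V. Kryazhimskii, *The Pontryagin maximum principle and optimal economic growth problems*, Proc. Steklov Inst. Math. **257** (2007), 1–255.

[3] S. M. Aseev and V. M. Veliov, *Another view of the maximum principle for infinite-horizon optimal control problems in economics*, Russian Math. Surveys **74** (2019), 963–1011.

[4] J. Blot and H. Chebbi, *Discrete time Pontryagin principles with infinite horizon*, J. Math. Anal. Appl. **246** (2000), 265–279.

[5] J. Blot and N. Hayek, *Infinite-Horizon Optimal Control in the Discrete-Time Framework*, Springer, 2014.

[6] P. Cannarsa and H. Frankowska, *Value function, relaxation, and transversality conditions in infinite horizon optimal control*, J. Math. Anal. Appl. **457** (2018), 1188–1217.

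[7] Y. Chabrillac and J.-P. Crouzeix, *Continuity and differentiability properties of monotone real functions of several real variables*, Math. Programming Stud. **30** (1987), 1–16.

[8] Y. Chitour, F. Jean and E. Trélat, *Singular trajectories of control-affine systems*, SIAM J. Control Optim. **47** (2008), 1078–1095.

[9] A. Domínguez Corella and O. Hernández-Lerma, *The maximum principle for discrete-time control systems and applications to dynamic games*, J. Math. Anal. Appl. **475** (2019), 253–277.

[10] H. Halkin, *Necessary conditions for optimal control problems with infinite horizons*, Econometrica **42** (1974), 267–272.

[11] T. Kamihigashi, *Necessity of transversality conditions for infinite horizon problems*, Econometrica **69** (2001), 995–1012.

[12] D. V. Khlopin, *Necessary conditions in infinite-horizon control problem that need no asymptotic assumptions*, arXiv:1910.12092.

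[13] P. Michel, *Some clarifications on the transversality condition*, Econometrica **58** (1990), 705–723.

[14] O. Nikodym, *Sur la mesure des ensembles plans dont tous les points sont rectilinéairement accessibles*, Fund. Math. **10** (1927), 116–168.

[15] L. Rifford, *Subdifferentials and minimizing Sard conjecture in sub-Riemannian geometry*, arXiv:2302.02660.

[16] S. Saks, *Theory of the Integral*, 2nd ed., Monografie Matematyczne, vol. 7, Warsaw, 1937.

[17] J. E. Spingarn and R. T. Rockafellar, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res. **4** (1979), 425–430.
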